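# The Critical Mass of Observation-Free Attacks on Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A short observation-free attack can take over the standard algorithms for online learning to rank (OLTR). This leaves open how much power a collective of users has when it persists and the platform defends itself optimally. We answer this question, up to logarithmic factors, for the position-based model. Let the collective be an $\alpha$ fraction of the users, and let $P_N$ be the expected number of examined positions among the first $N$ of $K$. The optimal regret per round is $\tilde\Theta(\alpha\sqrt{P_K})$, whereas every algorithm with sublinear adversarial regret can be made to lose $\Omega(\alpha P_K)$. The critical mass for promoting $N$ items that are worse by a margin $\Delta$ is $\tilde\Theta(\Delta\sqrt{P_N})$. If members may look at their own list before deciding what to click, the answers for large catalogues become $\tilde\Theta(\alpha P_K)$ and $\tilde\Theta(\Delta)$. Our defense, ScreenRank, learns to use half of a list to test the user who is looking at it. Its optimal version takes exponential time. A polynomial-time version loses $\tilde O(\alpha K^{3/4})$ per round.

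## 1 Introduction

In *online learning to rank*, a platform repeatedly shows $K$ out of $L$ items and learns from the clicks. Users who coordinate their clicks can therefore influence what everyone else sees. Chattopadhyay, Karamchandani and Moharir [1] showed that they need very little information to do so. By controlling the first $O(\log T)$ rounds, and without observing other users, a group can make CascadeUCB1 or PBM-UCB recommend its targets in almost all of $T$ rounds. They present this as a form of *algorithmic collective action* [2, 3] and ask for rankers that resist it.

The central quantity in collective action is the *critical mass*, the share of the population that must take part [2]. An attack on one algorithm does not determine it, because the platform can change its algorithm. Existing defenses do not determine it either. They bound the damage by the amount of corrupted feedback, and one user can corrupt the feedback on every displayed item. Their guarantees therefore allow a collective that can promote one item to promote a whole list.

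We show that a platform can do better. A user who misreports many items stands out, provided that the right items are displayed together. The difficulty is that the catalogue may be far larger than the list, and the platform does not know which items are under attack. Whether it can overcome this depends on whether the attack is observation-free.

### 1.1 Our Contributions

Write $P=P_K$. The table summarizes the results for $L\ge 11K^2$, $N\le K/2$, rates $\alpha\le 1/200$, and horizons above a fixed polynomial in the parameters. Tildes hide powers of $\log(LT)$.

| Collective | Ranker | Worst-case regret per round | Critical mass for $N$ slots |
|---|---|---|---|
| observation-free | any with sublinear adversarial regret | $\Omega(\alpha P)$ | $O(\Delta)$ |
| observation-free | best possible | $\tilde\Theta(\alpha\sqrt P)$ | $\tilde\Theta(\Delta\sqrt{P_N})$ |
| list-aware | best possible | $\tilde\Theta(\alpha P)$ | $\tilde\Theta(\Delta)$ |

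The main result is the defense in Theorem 1. Its leading term does not depend on $L$, and it need not know $\alpha$. It tolerates bursts such as the attack of [1], and has polylogarithmic regret when nobody attacks. Theorems 2 and 3 give attacks that work against every ranker. Together, the three theorems show that seeing one's own list is worth a factor $\tilde\Theta(\sqrt P)$ to the collective.

### 1.2 Related Work

Observation-free attacks were introduced for multi-armed bandits in [4]. Other attacks on OLTR appear in [5, 6]. Corruption-robust algorithms are known for bandits [7, 8], semi-bandits [9, 10] and ranking [11, 12, 13]. When all positions are examined, the semi-bandit bounds give $O(\alpha K)$ regret per round, which we improve to $\tilde O(\alpha\sqrt K)$. For linear bandits, [14] separates adversaries according to whether they see the action. Their budget measures the size of the corruptions, while both of our collectives pay per user.

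Our defense builds on high-dimensional robust statistics. We borrow filtering by second moments [15, 16], its formulation as regret minimization [17], and the semidefinite relaxation used for sparse means [18]. These methods read every coordinate of a sample. Hu and Reingold [19] allow missing coordinates, but their condition would require $\alpha=O(K/L)$ here. Running a robust estimator on each of $L/K$ fixed lists gives about $\alpha\sqrt L$ per round, which gains nothing when $L\ge K^2$. Our new ingredient is a filter that reads only $K/2$ coordinates of each sample and still controls all $K$-sparse directions.

The epoch schedule follows the idea of BARBAR [8]. Theorem 2 adapts the standard contamination argument [20] and moment matching [21].

## 2 Setting

The items are $1,\dots,L$. In each round $t\le T$, the ranker shows a list $\mathcal L_t=(a_{1,t},\dots,a_{K,t})$ of distinct items. We assume $2\le K<L$ and $T\ge10$.

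### 2.1 Click Feedback Model

We use the position-based model (PBM) [22] with known biases $1\ge p_1\ge\dots\ge p_K>0$, where $p_1\ge1/2$. Let $P_N=p_1+\dots+p_N$.

The user in round $t$ has a *profile* $x_t\in[0,1]^L$. Given the profile and the list, position $i$ is clicked with probability $p_i\,x_{t,a_{i,t}}$, independently across positions. The ranker sees only the clicks. Every honest user has the same unknown profile $w$.

### 2.2 OLTR with Click Feedback

Let $f(\mathcal L,w)=\sum_i p_iw_{a_i}$. The regret is
$$\mathcal R(T)=\mathbb E\sum_{t\le T}\Big(\max_{\mathcal L}f(\mathcal L,w)-f(\mathcal L_t,w)\Big).$$
Let $w_{(i)}$ be the $i$-th largest coordinate of $w$, and put $D(w)=\min_{i\le K}(w_{(i)}-w_{(i+1)})$.

For $\Delta\in(0,1]$, an item is *$\Delta$-inferior* if $w_a\le w_{(K)}-\Delta$. A round is *$(N,\Delta)$-captured* if its list contains at least $N$ such items.

### 2.3 Attacking OLTR Algorithms

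Before round $t$, a collective chooses a probability $\alpha_t$ and a distribution $\nu_t$ over profiles. With probability $\alpha_t$ the user is a member and $x_t\sim\nu_t$. Otherwise $x_t=w$. An *$(\alpha,C)$-collective* always satisfies
$$\sum_{t\in I}\alpha_t\le\alpha|I|+C\qquad\text{for every interval of rounds }I.$$

The collective is *observation-free* if, given the past, $x_t$ is independent of the ranker's random choices in round $t$. It is *list-aware* if $\nu_t$, but not $\alpha_t$, may also depend on $\mathcal L_t$. Our defense allows $(\alpha_t,\nu_t)$ to depend on the entire past. Our attacks make no use of the past.

The mixture model of [2] has $\alpha_t\equiv\alpha$. The attack PBMOFA of [1] is an observation-free $(0,O(\log T))$-collective, whose profile is first zero and then the indicator of the target list.

The *critical mass* is the least $\alpha$ such that, against every ranker, some $w$ and some $(\alpha,0)$-collective make half of the rounds $(N,\Delta)$-captured in expectation.

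## 3 A Defense Against Observation-Free Attacks

ScreenRank usually shows the list that it believes is best, and occasionally runs an *audit*. In an audit, up to half of the list forms a *screen*, which decides whether to count this user. Two further slots hold random items.

Honest users click independently. Correlations between the two random items therefore reveal the directions in which accepted members are pushing, and an online gradient method turns the screen towards those directions.

The screen fits in the list because of the following trade-off. A user who deviates by $h$ standard deviations on a set of items can be recognized from about a $1/h^2$ fraction of that set. So about $h^2$ sets can be tested at this level. This matches the weight $h^2$ that such a deviation has in the second moment.

### 3.1 ScreenRank: Skeleton and Details

The inputs are $T$ and a tolerance $\varepsilon\in[1/T,1]$. Let $\mathcal K=\{1,2,4,\dots\}\cap[1,K]$, and set
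$$\ell=|\mathcal K|,\quad \kappa=\ln\frac{8K^3}{\varepsilon},\quad h_*=30\sqrt{\kappa\ell},\quad J=\Big\lceil\log_2\frac K\varepsilon\Big\rceil,$$
$$\Lambda=\ln(3L^2T^2),\qquad n_0=\lceil25K^2L^4\Lambda\rceil .$$

**Scales.** Fix $k\in\mathcal K$ and write $q=p_k$. An audit at scale $k$ places the items it needs in the first $k$ positions and fills the remaining slots arbitrarily. It retains a click at position $i\le k$ with probability $q/p_i$.

The retained clicks can be viewed as coordinates of a vector $V_t$ whose entries, given $x_t$, are independent $\mathrm{Bernoulli}(qx_{t,a})$. Against an observation-free collective, $V_t$ is conditionally independent of which coordinates are read.

An *atom* is a vector $v=\sigma/\sqrt{1+q|S|}$, where $\sigma\in\{-1,0,1\}^L$ has support $S$ and $1\le|S|\le k$. Define
$$\mathcal X_k=\mathrm{conv}\{vv^\top: v\text{ an atom}\},\qquad \|z\|_{(k)}=\max_{X\in\mathcal X_k}\sqrt{z^\top Xz}.$$
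Thus
$$\|z\|_{(k)}=\max_{|S|\le k}\frac{\sum_{a\in S}|z_a|}{\sqrt{1+q|S|}}.\tag{1}$$
The *efficient version* instead uses $\mathcal X_k=\{X\succeq0:\operatorname{tr}X\le1,\ \|X\|_1\le\sqrt k\}$ and the corresponding norm. Here $\|X\|_1=\sum_{a,a'}|X_{aa'}|$.

**Screens.** A screen has a matrix $X\in\mathcal X_k$, a center $u\in[0,q]^L$ and a threshold $h\ge h_*$. It selects at most $k/2$ items at random, and none if $k\le2$. From those coordinates of $y=V_t-u$ it outputs $\phi=1$ (accept) or $\phi=0$ (reject). Appendix A gives the construction.

**Stages.** A stage has parameters $k,u,h$, a length $n$ and an audit probability $\gamma$. It starts from any $X_1\in\mathcal X_k$ and does the following in each round.

1. With probability $\gamma$, audit. Draw the screen for $(X_t,u,h)$ and an independent uniform ordered pair $(a,a')$ of distinct items. Display all these items and set
$$\hat g_t=\frac L\gamma\,\phi\,y_a\mathbf e_a,\qquad \hat G_t=\frac{L(L-1)}{2\gamma}\,\phi\,y_ay_{a'}(\mathbf e_a\mathbf e_{a'}^\top+\mathbf e_{a'}\mathbf e_a^\top).$$
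2. Otherwise show the greedy list defined below, and set $\hat g_t=0$ and $\hat G_t=0$.
3. Let $X_{t+1}$ be the Frobenius projection of $X_t+\eta\hat G_t$ onto $\mathcal X_k$, where $\eta=KL^{-2}\sqrt{\gamma/n}$.

The stage returns $u+\frac1n\sum_t\hat g_t$, clipped to $[0,q]^L$. When $k=1$, only $a$ is read. The screen is then empty, so $\hat G_t$ and $X_t$ are needed only in the analysis.

**Epochs.** Start from $\hat w^{(-1)}=0$. Epoch $j=0,1,\dots$ uses
$$n_j=2^jn_0,\qquad \zeta_j=\max\{2^{-j/3},\,D(\hat w^{(j-1)})/300\},\qquad\gamma_j=2^{-j}/\zeta_j^2 .$$
Its greedy list consists of the top $K$ items of $\hat w^{(j-1)}$, in order.

For each $k\in\mathcal K$, the epoch runs stages $s=0,\dots,J-1$ with length $n_j$, audit probability $\gamma_j$ and threshold $h_*+4K2^{-s}$. The first center is $0$, and each output is the next center. Let $u^{(k)}$ be the last output. The epoch returns
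$$\hat w^{(j)}\in\arg\min_{x\in[0,1]^L}\ \max_{k\in\mathcal K}\|p_kx-u^{(k)}\|_{(k)}.$$

### 3.2 Theoretical Analysis

**Theorem 1.** *There is an absolute constant $c$ such that, for every $w$ and every observation-free $(\alpha,C)$-collective with $\alpha\le1/200$, ScreenRank satisfies the following.*

*(a) The regret obeys*
$$\mathcal R(T)\le c\,(\alpha+\varepsilon)\sqrt P\,\log^2(K/\varepsilon)\,T+\tilde O\big(KC+KL^2T^{2/3}\big).$$

*(b) If $\Delta\sqrt{P_N}\ge c\,(\alpha+\varepsilon)\log^{3/2}(K/\varepsilon)$, the expected number of $(N,\Delta)$-captured rounds is $\tilde O\big((C+L^2T^{2/3})/\Delta\big)$.*

*(c) If $\alpha=C=0$, $\varepsilon=1/T$ and $D(w)>0$, then $\mathcal R(T)=\tilde O(K^3L^4/D(w)^2)$.*

*The efficient version satisfies (c), and satisfies (a) with $K^{3/4}$ in place of $\sqrt P$.*

The proof is in Appendix B.1. The choice $\varepsilon=1/T$ requires no knowledge of the attack. If $\alpha\ge1/T$ is known, taking $\varepsilon=\alpha$ makes the leading coefficient independent of both $L$ and $T$.

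The efficient version solves only convex programs with polynomial-time separation oracles. As usual, we ignore their numerical error, which can be made inverse-polynomially small.

## 4 Attack Strategies Against Arbitrary Rankers

Both attacks use $\alpha_t\equiv\alpha\in(0,1]$. Put $r=\lceil\log_2(10T)\rceil$.

### 4.1 An Observation-Free Attack

The first attack makes ten blocks of items indistinguishable, although one block is better than the others.

**Theorem 2.** *Let $L\ge10K$ and fix any ranker.*

*(a) If $N\le K/2$ and $\alpha\ge\Delta\min\{15\sqrt{2N},\,40r\sqrt{P_{2N}}\}$, then some $w$ and some observation-free $(\alpha,0)$-collective make at least $4T/5$ rounds $(N,\Delta)$-captured in expectation.*

*(b) Some $w$ and some observation-free $(\alpha,0)$-collective force*
$$\mathcal R(T)\ge\alpha T\max\Big\{\frac{P}{20\sqrt K},\ \frac{\sqrt P}{50r}\Big\}.$$

The proof is in Appendix B.2. Since $P_{2N}\le2P_N$, both parts match Theorem 1 up to logarithms. When $p_K=\Omega(1)$, they contain no factor $\log T$.

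### 4.2 A List-Aware Attack

The second attack hides the best items. A ranker that has not found them rarely shows more than $r$ of them together, so a member who sees the list has few items to disguise.

**Theorem 3.** *Let $L\ge11K^2$ and $\alpha\ge4r\Delta$. Fix any ranker and any set $\Gamma$ of $K$ targets. There are a profile $w$, under which all targets are $\Delta$-inferior, and a list-aware $(\alpha,0)$-collective with the following properties.*

*(a) The interaction is within total variation distance $1/T$ of an unattacked interaction in which $\Gamma$ is the unique best set.*

*(b) At least $4T/5$ rounds are $(K,\Delta)$-captured in expectation. For $\Delta=\alpha/(4r)$, this gives $\mathcal R(T)\ge\alpha PT/(5r)$.*

The proof is in Appendix B.3.

**Remark 1.** Theorem 3 is tight up to the factor $r$. With probability $T^{-1/3}$, put a uniformly random item first. Otherwise sort the items by their importance-weighted attraction estimates from these rounds. Even against a list-aware collective, the estimates at time $t$ have error at most $\alpha+C/t$ plus a martingale average. As $T\to\infty$, the regret per round is therefore at most $2\alpha P+o(1)$, and only $o(T)$ rounds are captured if $\alpha<\Delta/2$.

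**Remark 2.** Suppose a ranker has regret $o(T)$ with respect to the mean profile whenever profiles are i.i.d. This includes every ranker with sublinear adversarial regret, such as that of [9]. Let $L\ge2K$, and let $w$ equal $1/2$ on $\Gamma$ and $1/2+\Delta$ elsewhere. If $\alpha\ge\Delta$ and members use the profile $\mathbf 1_\Gamma$, then $\Gamma$ is strictly best under the mean profile. The ranker shows $\Gamma$ in $T-o(T)$ rounds and loses $\Delta P$ in each. This proves the first row of the table.

## 5 Conclusions

We determined, up to logarithmic factors, the power of a persistent collective in the position-based model. Against the best ranker, an observation-free collective must grow like the square root of the exposure it wants to capture. A list-aware collective need not grow at all.

The results assume that honest users follow one PBM and that members examine positions as other users do, as in [1]. They do not cover the Cascade model, and we have not optimized the lower-order terms. It remains open whether a polynomial-time ranker can attain $\tilde O(\alpha\sqrt P)$.

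## References

[1] S. Chattopadhyay, N. Karamchandani, S. Moharir. Observation-free attacks on online learning to rank. arXiv:2509.22855, 2025.

[2] M. Hardt, E. Mazumdar, C. Mendler-Dünner, T. Zrnic. Algorithmic collective action in machine learning. ICML, 2023.

[3] J. Baumann, C. Mendler-Dünner. Algorithmic collective action in recommender systems: promoting songs by reordering playlists. NeurIPS, 2024.

[4] Y. Xu, B. Kumar, J. Abernethy. Observation-free attacks on stochastic bandits. NeurIPS, 2021.

[5] J. Zuo et al. Adversarial attacks on online learning to rank with click feedback. NeurIPS, 2023.

[6] Z. Wang et al. Adversarial attacks on online learning to rank with stochastic click models. TMLR, 2024.

[7] T. Lykouris, V. Mirrokni, R. Paes Leme. Stochastic bandits robust to adversarial corruptions. STOC, 2018.

[8] A. Gupta, T. Koren, K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. COLT, 2019.

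[9] J. Zimmert, H. Luo, C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. ICML, 2019.

[10] H. Xu, J. Li. Simple combinatorial algorithms for combinatorial bandits: corruptions and approximations. UAI, 2021.

[11] N. Golrezaei, V. Manshadi, J. Schneider, S. Sekar. Learning product rankings robust to fake users. arXiv:2009.05138, 2020.

[12] J. Xie et al. Cascading bandits robust to adversarial corruptions. arXiv:2502.08077, 2025.

[13] F. Ghaffari, S. Sitaraman, X. Liu, X. Wang, M. Hajiesmaili. Online learning to rank under corruption: a robust cascading bandits approach. arXiv:2511.03074, 2025.

[14] H. Liu, A. Tajdini, A. Wagenmaker, C.-Y. Wei. Corruption-robust linear bandits: minimax optimality and gap-dependent misspecification. arXiv:2410.07533, 2024.

[15] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.

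[16] K. Lai, A. Rao, S. Vempala. Agnostic estimation of mean and covariance. FOCS, 2016.

[17] S. Hopkins, J. Li, F. Zhang. Robust and heavy-tailed mean estimation made simple, via regret minimization. NeurIPS, 2020.

[18] S. Balakrishnan, S. Du, J. Li, A. Singh. Computationally efficient robust sparse estimation in high dimensions. COLT, 2017.

[19] L. Hu, O. Reingold. Robust mean estimation on highly incomplete data with arbitrary outliers. arXiv:2008.08071, 2020.

[20] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics, 2018.

[21] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. Probability Theory and Related Fields, 1999.

[22] P. Lagrée, C. Vernade, O. Cappé. Multiple-play bandits in the position-based model. NeurIPS, 2016.

[23] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

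[24] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Screening Algorithms

### A.1 Definitions and Basic Facts

Fix a scale $k$, and write $\|\cdot\|=\|\cdot\|_{(k)}$ and $\delta=\varepsilon/K^2=8Ke^{-\kappa}$. The following facts hold for both versions.

- **(F1)** The set $\mathcal X_k$ is invariant under sign changes of coordinates. By convexity, it contains the diagonal part of each of its members, and $\|z\|$ is nondecreasing in each $|z_a|$.
- **(F2)** Every $X\in\mathcal X_k$ satisfies $q\operatorname{tr}X\le1$, $|X_{aa'}|\le 1$, $\|X\|_F\le K$ and $\|X\|_1\le K^2$. Also $\|z\|_\infty/\sqrt2\le\|z\|\le K\|z\|_\infty$.
- **(F3)** For any profile and center, $|y_a|\le1$ and $\mathbb Ey_a^2\le q$. Indeed, with $m=qx_a$, the function $m-2mu_a+u_a^2$ attains its maximum over $[0,q]^2$ at a corner.

We use the Bernstein–Freedman inequality [23]. If martingale differences are bounded by $M$ in absolute value and their conditional variances sum to at most $\sigma^2$, then their sum $Z$ satisfies
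$$\Pr(|Z|\ge z)\le2\exp\Big(-\frac{z^2}{2\sigma^2+2Mz/3}\Big).\tag{2}$$

### A.2 The Two Screens

**Optimal version.** Write $X=\mathbb E_{v\sim\pi}vv^\top$ for a distribution $\pi$ on atoms. For each level $i\ge0$ with $h_i:=2^ih\le\sqrt{1+k}$, draw $4^i$ independent atoms from $\pi$. For each drawn atom $v$, with support $S$, run the following test.

1. Skip the test if $h_i>\sqrt{1+q|S|}$.
2. Otherwise select each item of $S$ independently with probability $\rho_i=40\kappa/h_i^2$.
3. After the clicks, compute $Z=\rho_i^{-1}\sum_{a\text{ selected}}v_ay_a$. The test *fires* if $|Z|\ge h_i/2$.

If more than $k/2$ selections are made in total, the screen *overflows*: it displays nothing and accepts. Otherwise it accepts exactly when no test fires.

**Efficient version.** Accept if $k\le2$ or $X=0$. Otherwise draw $k/4$ independent pairs $(a,a')$ with probabilities $|X_{aa'}|/\|X\|_1$. Let $Z$ be the average of $\|X\|_1\operatorname{sign}(X_{aa'})y_ay_{a'}$ over these pairs. Accept exactly when $Z<h^2$.

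## B Key Proofs

### B.1 Proof of Theorem 1

We use three lemmas, proved in Appendix C.

**Lemma 1.** *Both screens satisfy the following.*

*(a) If $h\ge4\|qw-u\|$, an honest user is rejected with probability at most $\delta$.*

*(b) For every profile, $\mathbb E[\phi\,y^\top Xy]\le4h^2$.*

Thus accepted users have a small second moment in the direction $X$. Gradient ascent extends this to all directions at once.

**Lemma 2.** *Suppose a stage has $h\ge\max\{h_*,4\|qw-u\|\}$, $\frac1n\sum_t\alpha_t\le\beta\le1/100$, and $\gamma n\ge n_0/\zeta^2$ for some $\zeta\le1$. With conditional probability at least $1-T^{-2}$, its output $u'$ satisfies*
$$\|qw-u'\|\le\tfrac14\|qw-u\|+3h\beta+2\varepsilon+2\zeta.$$

Define
$$\|z\|_*=\max_{k\in\mathcal K}\|p_kz\|_{(k)},\qquad E_j=\|\hat w^{(j)}-w\|_*,\qquad D=D(w),$$
$$\beta_j=\alpha+C/n_j,\qquad B_j=8h_*\beta_j+8\varepsilon+6\cdot2^{-j/3}.$$
Call epoch $j$ *good* if $\beta_j\le1/100$.

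**Lemma 3.** *With probability at least $1-1/T$, every completed good epoch satisfies one of the following.*

*(i) The top $K$ items of $\hat w^{(j)}$, in order, form an optimal list, and $D(\hat w^{(j)})\ge D/2$.*

*(ii) $E_j\le3B_j$ and $D\le36B_j$.*

*Proof of Theorem 1.* Failure of the event in Lemma 3 affects at most one round in expectation, so assume that it holds. Epoch $j$ has length $T_j=\ell Jn_j$. Put $B'_j=8h_*C/n_j+6\cdot2^{-j/3}$. There are $O(\log T)$ completed epochs, each has $T_j\le T$, and $n_0^{1/3}=\tilde O(L^2)$. Summing over them gives
$$\sum_jT_{j+1}B'_j=\tilde O(C+L^2T^{2/3}).\tag{3}$$

We set aside three kinds of rounds.

- Epoch $0$ has $\min\{T,T_0\}\le T_0^{1/3}T^{2/3}$ rounds.
- Later audits have expected number bounded by (3), since $\gamma_j\le2^{-j/3}$.
- An epoch that is not good has $n_j<200C$. The successors of such epochs have total length $\tilde O(C)$.

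These are $\tilde O(C+L^2T^{2/3})$ rounds, each with regret at most $K$. Every other round shows the greedy list of $\hat w^{(j)}$ for a good $j$. In case (i) this list is optimal, so consider case (ii) and write $z=\hat w^{(j)}-w$.

*(a)* Split the positions into the blocks $[k,2k)$ for $k\in\mathcal K$. By (1), every list satisfies
$$\sum_ip_i|z_{a_i}|\le A\|z\|_*,\qquad A=\sum_{k\in\mathcal K}\sqrt{1+kp_k}.$$
Since $\sum_{k\in\mathcal K}kp_k\le2P$, Cauchy–Schwarz gives $A\le\sqrt{\ell(\ell+2P)}\le2\ell\sqrt P$.

In the efficient version, $\mathcal X_k$ contains $\sigma\sigma^\top/|S|$ whenever $1\le|S|\le\sqrt k$. Cutting each block into pieces of size at most $\lfloor\sqrt k\rfloor$ gives the same inequality with $A=O(K^{3/4})$.

The greedy list therefore has regret at most
$$2AE_j\le48A(h_*\alpha+\varepsilon)+6AB'_j.$$
Sum over the rounds, using (3) and $h_*=O(\log(K/\varepsilon))$.

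*(b)* Choose $k\in\mathcal K$ with $k\le N$ to maximize $kp_k$. Then $kp_k\ge\max\{1/2,P_N/\ell\}$. For any set $S$ of size $N$, averaging (1) over its subsets of size $k$ gives
$$\frac1N\sum_{a\in S}|z_a|\le\frac{\sqrt{1+kp_k}}{kp_k}E_j\le\sqrt{\frac{3\ell}{P_N}}\,E_j.$$
A captured greedy list ranks $N$ inferior items above $N$ of the true top $K$. This forces $\Delta\le2\sqrt{3\ell/P_N}\,E_j$, and hence $\Delta\sqrt{P_N}\le11\sqrt\ell\,B_j$.

For $c$ large enough, the hypothesis gives $88\sqrt\ell(h_*\alpha+\varepsilon)\le\Delta\sqrt{P_N}/2$. Capture then requires $33\sqrt\ell\,B'_j\ge\Delta$. So there are at most $33\sqrt\ell\,\Delta^{-1}\sum_jT_{j+1}B'_j$ such rounds, and (3) applies.

*(c)* All epochs are good, and every completed epoch has $B_j\le14\cdot2^{-j/3}$. After an epoch of type (i), we have $\zeta_{j+1}\ge D/600$. The next epoch then loses only on its $\tilde O(n_0/D^2)$ expected audits.

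An epoch of type (ii) has $2^{j/3}=O(1/D)$. The audits and greedy rounds of the next epoch then cost $\tilde O(Kn_02^{2j/3})=\tilde O(Kn_0/D^2)$. Epoch $0$ costs $\tilde O(Kn_0)$, and there are $O(\log T)$ epochs. ∎

### B.2 Proof of Theorem 2

Fix $b\le K$. Choose $K-b$ *safe* items and ten further disjoint blocks of $b$ items. Let $w^0$ equal $1/2+\Delta$ on the safe items and $1/2$ elsewhere. Let $x^j(t)$ be $w^0$ with $t$ added on block $j$, and put $w^j=x^j(\Delta)$.

**Lemma 4.** *Suppose $\alpha\ge\Delta\min\{15\sqrt b,40r\sqrt{P_b}\}$. There are profile distributions $\Pi,\nu^1,\dots,\nu^{10}$ such that, for every list and every $j$, the click distributions under $\Pi$ and under $(1-\alpha)\delta_{w^j}+\alpha\nu^j$ are within total variation distance $2^{-r}$.*

*Proof of Theorem 2.* In world $j$, the honest profile is $w^j$ and members use $\nu^j$. By Lemma 4, the run in each world can be coupled with a reference run, whose profiles are i.i.d. from $\Pi$. The coupling fails with probability at most $T2^{-r}\le1/10$.

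*(a)* Take $b=2N$. A list that is not captured in world $j$ contains more than $N$ items of block $j$. It is therefore captured in all the other worlds. So for some $j$, the reference run has at most $T/10$ expected rounds that are not captured in world $j$. The coupling adds at most $T/10$.

*(b)* Take $b=K$. The regret of a list in world $j$ is $\Delta(P-W_j)$, where $W_j$ is the total bias of the positions holding block $j$. Since $\sum_jW_j\le P$, the same argument gives a world with $\mathcal R(T)\ge\frac45\Delta PT$. Take $\Delta=\alpha/\min\{15\sqrt K,40r\sqrt P\}$. ∎

### B.3 Proof of Theorem 3

Let $w^0$ equal $1/2+\Delta$ on $\Gamma$ and $1/2$ elsewhere. For a set $H$ of $K$ non-target items, put $w^H=w^0+2\Delta\mathbf 1_H$. Under $w^H$, every item outside $H$ is $\Delta$-inferior.

Suppose a list contains $m\le r$ items of $H$. Let $Q_0$ and $Q_1$ be the product distributions on $\{0,1\}^m$ with means $1/2$ and $1/2+2\Delta$. Pointwise,
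$$(1-\alpha)Q_1\le e^{-\alpha}(1+4\Delta)^rQ_0\le Q_0.$$
A member draws its profile on these $m$ items from $(Q_0-(1-\alpha)Q_1)/\alpha$ and uses $w^H$ elsewhere. An honest user clicks as if those coordinates were drawn from $Q_1$. The resulting clicks therefore have exactly the unattacked distribution under $w^0$. On lists with more than $r$ items of $H$, members act honestly.

Now run the ranker unattacked on $w^0$, and draw $H$ uniformly and independently. A fixed list contains at least $i$ items of $H$ with probability at most
$$\binom Ki\Big(\frac K{L-K}\Big)^i\le10^{-i}.$$
Let $M$ count the rounds whose list meets $H$. Let $F$ be the event that some list contains more than $r$ items of $H$. On average over $H$,
$$\mathbb EM+T^2\Pr(F)\le T/10+T^310^{-r-1}\le T/10+1.$$

Fix an $H$ that satisfies this bound, and take $w=w^H$. Then $\Pr(F)\le1/T$. The attacked and unattacked runs can be coupled to agree outside $F$, which proves (a).

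In the attacked run, the expected number of lists that meet $H$ is at most $\mathbb EM+T\Pr(F)\le T/5$. Every other round is $(K,\Delta)$-captured and has regret at least $\Delta P$. This proves (b). ∎

## C Additional Proofs

### C.1 Proof of Lemma 1

Fix a profile $x$, and put $\bar y=qx-u$ and $\xi=y-\bar y$.

**Optimal version.** There are at most $\ell$ levels and at most $\frac43(1+k)/h^2\le K$ tests. Given the atoms, the number of selections is a sum of independent Bernoulli variables with mean at most $40\kappa k\ell/h^2\le k/20$. If any level exists, then $k\ge h^2-1\ge2\kappa$. By the Chernoff bound, overflow has probability at most $(e/10)^{k/2}\le e^{-\kappa}$.

Consider a test at level $i$ that is not skipped. Its statistic is defined from $V_t$ whether or not the screen overflows. Given the atom $v$, the statistic $Z$ is a sum of independent terms and has mean $\langle v,\bar y\rangle$. By (F3), its variance is at most $q\|v\|_2^2/\rho_i\le1/\rho_i$. Each centered term is bounded by
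$$\frac{2}{\rho_i\sqrt{1+q|S|}}\le\frac2{\rho_ih_i}.$$
By (2),
$$\Pr\big(|Z-\langle v,\bar y\rangle|\ge h_i/4\big)\le2\exp(-3\rho_ih_i^2/112)\le2e^{-\kappa}.$$
Call the screen *regular* if it does not overflow and no test has such a deviation. It is regular with probability at least $1-(2K+1)e^{-\kappa}\ge1-\delta$.

For an honest user, $|\langle v,\bar y\rangle|\le\|qw-u\|\le h/4$ for every atom. A regular screen then accepts, which proves (a).

For (b), set
$$m=\sum_{i\ge0}4^i\,\pi\big(|\langle v,\bar y\rangle|\ge h_i\big).$$
Since $|\bar y_a|\le q$, every atom has $|\langle v,\bar y\rangle|\le\sqrt{1+q|S|}$. So if $|\langle v,\bar y\rangle|\ge h_i$, then level $i$ exists and does not skip $v$. A regular screen that draws such an atom at level $i$ rejects. The atoms are drawn independently, and therefore
$$\Pr(\phi=1)\le e^{-m}+\delta.$$
Every real $z$ satisfies $z^2\le h^2+3\sum_ih_i^2\mathbf 1\{|z|\ge h_i\}$. Hence
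$$\bar y^\top X\bar y\le\min\{h^2(1+3m),\,K+1\}.$$
Finally, $(1+3m)e^{-m}\le1.55$ and $\mathbb E\,\xi^\top X\xi\le q\operatorname{tr}X\le1$. It follows that
$$\mathbb E[\phi\,y^\top Xy]\le2\Pr(\phi=1)\,\bar y^\top X\bar y+2\le3.1h^2+2\delta(K+1)+2\le4h^2.$$

**Efficient version.** We always have $y^\top Xy\le\sqrt k$, so the cases $k\le2$ and $X=0$ are immediate. Otherwise, given $y$, the statistic $Z$ averages $k/4$ independent terms in $[-\sqrt k,\sqrt k]$ with mean $y^\top Xy$. Hoeffding's inequality gives
$$\Pr(|Z-y^\top Xy|\ge h^2/2)\le2e^{-h^4/32}\le2e^{-\kappa}.$$
Thus $\mathbb E[\phi\,y^\top Xy]\le\frac32h^2+2\sqrt k\,e^{-\kappa}\le4h^2$, which proves (b).

For a unit vector $v$ and an independent standard Gaussian $g$, Hoeffding's lemma gives
$$\mathbb Ee^{\langle v,\xi\rangle^2}=\mathbb Ee^{\sqrt2g\langle v,\xi\rangle}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
Since $\operatorname{tr}X\le1$, the spectral decomposition and convexity give $\mathbb Ee^{\xi^\top X\xi}\le\sqrt2$. With probability at least $1-2e^{-\kappa}$, an honest user therefore has $\sqrt{y^\top Xy}\le h/4+\sqrt\kappa\le h/2$. The rejection probability is at most $4e^{-\kappa}\le\delta$. ∎

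### C.2 Proof of Lemma 2

Let $\mathbb E_t$ denote expectation given the past. For the analysis, draw a screen and a vector $V_t$ in every round. Write $\operatorname{off}(\cdot)$ for the off-diagonal part of a matrix. The audit coin and the pair $(a,a')$ are conditionally independent of $(\phi,y)$, so
$$g_t:=\mathbb E_t\hat g_t=\mathbb E_t[\phi y],\qquad G_t:=\mathbb E_t\hat G_t=\mathbb E_t[\phi\operatorname{off}(yy^\top)].$$
This identity, and the use of Lemma 1(b) below, rely on the collective being observation-free.

**Concentration.** Consider the coordinates of $\hat g_t$, the entries of $\hat G_t$ above the diagonal, and $\langle X_t,\hat G_t\rangle/K$. There are at most $L^2$ such quantities. By (F2), each is bounded by $L^2/\gamma$ and has conditional second moment at most $L^2/\gamma$.

Since $\gamma n\ge L^2\Lambda$, inequality (2) shows that each of their centered sums has absolute value at most
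$$z_0=3L\sqrt{n\Lambda/\gamma},$$
except with probability $2e^{-\Lambda}$. There are at most $2\gamma n$ audits, except with probability $e^{-\gamma n/3}\le e^{-\Lambda}$. All these events hold with probability at least $1-3L^2e^{-\Lambda}=1-T^{-2}$. We assume them from now on.

**Gradient ascent.** The squared diameter of $\mathcal X_k$ is at most $2K^2$, and $\|\hat G_t\|_F^2\le L^4/(2\gamma^2)$. The projected gradient bound [24] gives, for all $X\in\mathcal X_k$,
$$\sum_t\langle X-X_t,\hat G_t\rangle\le\frac{\operatorname{diam}^2}{2\eta}+\frac\eta2\sum_t\|\hat G_t\|_F^2\le\tfrac32KL^2\sqrt{n/\gamma}.$$
Replacing $\hat G_t$ by $G_t$ costs at most $(K^2+K)z_0\le KLz_0$. Since $\zeta\ge5KL^2\sqrt{\Lambda/(\gamma n)}$, we obtain
$$\frac1n\sum_t\langle X-X_t,G_t\rangle\le\zeta\quad\text{for all }X\in\mathcal X_k,\qquad\Big\|\frac1n\sum_t(\hat g_t-g_t)\Big\|\le\zeta.\tag{4}$$

**Honest users.** Put $\theta=qw-u$. For an honest user, independence of the clicks gives $\mathbb Ey=\theta$ and $\mathbb E\operatorname{off}(yy^\top)=\operatorname{off}(\theta\theta^\top)$. By (F1), $\langle X,\operatorname{off}(\theta\theta^\top)\rangle$ is a difference of two numbers in $[0,\|\theta\|^2]$.

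By Lemma 1(a), inserting $\phi$ changes each entry of these expectations by at most $\delta$. By (F2), an honest user therefore has
$$\|\mathbb E[\phi y]-\theta\|\le\varepsilon,\qquad\big|\langle X,\mathbb E[\phi\operatorname{off}(yy^\top)]\rangle\big|\le\|\theta\|^2+\varepsilon\tag{5}$$
for all $X\in\mathcal X_k$.

**Members.** Let $\mathbb E^{\rm m}_t$ also condition on the user being a member, and define
$$M(X)=\frac1n\sum_t\alpha_t\,\mathbb E^{\rm m}_t[\phi\,y^\top Xy].$$
By (F2) and (F3), $\mathbb E\sum_aX_{aa}y_a^2\le1$ for every profile. Together with (5), this gives
$$\frac1n\sum_t\langle X,G_t\rangle\ge M(X)-\beta-\|\theta\|^2-\varepsilon.$$
The screen in round $t$ is built for $X_t$ and is conditionally independent of the profile. Lemma 1(b) and (5) therefore give
$$\frac1n\sum_t\langle X_t,G_t\rangle\le4h^2\beta+\|\theta\|^2+\varepsilon.$$
By (4), for every $X\in\mathcal X_k$,
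$$M(X)\le(4h^2+1)\beta+2\|\theta\|^2+2\varepsilon+\zeta.$$

Let $\bar g=\frac1n\sum_t\alpha_t\mathbb E_t^{\rm m}[\phi y]$. Cauchy–Schwarz gives $\bar g^\top X\bar g\le\beta M(X)$. Using $\sqrt{\beta(2\varepsilon+\zeta)}\le(\beta+2\varepsilon+\zeta)/2$, we get
$$\|\bar g\|\le(2h+\tfrac32)\beta+\sqrt{2\beta}\,\|\theta\|+\varepsilon+\zeta/2.$$

**The new center.** Before clipping, the error is $\frac1n\sum_t\hat g_t-\theta$. By (4) and (5), its norm is at most $\beta\|\theta\|+\varepsilon+\|\bar g\|+\zeta$. By (F1), clipping does not increase it. The lemma follows because $\beta+\sqrt{2\beta}\le1/4$ and $h\ge3/2$. ∎

### C.3 Proof of Lemma 3

There are at most $T$ stages, so with probability at least $1-1/T$ the conclusion of Lemma 2 holds in every stage that meets its hypotheses.

Fix a good epoch $j$ and a scale $k$. Note that $\gamma_jn_j=n_0/\zeta_j^2$. Put $F=4h_*\beta_j+3\varepsilon+3\zeta_j$, so that $4F\le0.16h_*+24\le h_*$.

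We claim that the center of stage $s$ has error at most $K2^{-s}+F$. For $s=0$ this follows from (F2). If it holds for $s$, the threshold is at least four times the error. Lemma 2 then bounds the next error by
$$\tfrac14(K2^{-s}+F)+3\beta_j(h_*+4K2^{-s})+2\varepsilon+2\zeta_j\le K2^{-s-1}+F.$$
This proves the claim, and gives $\|p_kw-u^{(k)}\|_{(k)}\le\varepsilon+F$ at every scale. By the definition of $\hat w^{(j)}$ and the triangle inequality, $E_j\le2(\varepsilon+F)$.

The function $D(\cdot)$ is $2$-Lipschitz in the sup norm. Substituting the value of $\zeta_j$ therefore gives
$$E_j\le B_j+\frac D{50}+\frac1{25}\|\hat w^{(j-1)}-w\|_\infty.\tag{6}$$
By (F2) at scale $1$, we also have $\|z\|_\infty\le3\|z\|_*$.

We show by induction that every good epoch has $E_j\le2B_j+D/40$. If epoch $j-1$ is good, then $B_{j-1}\le2B_j$ gives
$$\|\hat w^{(j-1)}-w\|_\infty\le12B_j+3D/40.$$
If $j=0$ or epoch $j-1$ is not good, then $B_j\ge1$ and this bound is trivial. Substituting it into (6) completes the induction.

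If $E_j\le D/12$, then $\|\hat w^{(j)}-w\|_\infty\le D/4$, which gives (i). Otherwise $D<12E_j$, so $E_j\le2B_j+0.3E_j$, which gives (ii). ∎

### C.4 Proof of Lemma 4

**Case $\alpha\ge15\Delta\sqrt b$.** Let $Q_j$ be the product distribution on $\{0,1\}^L$ with mean $w^j$. A profile drawn from $Q_j$ produces the same click distribution as $w^j$. Since $\mathrm{KL}(Q_j\|Q_0)\le4b\Delta^2$, Pinsker's inequality gives $\mathrm{TV}(Q_j,Q_0)\le\Delta\sqrt{2b}$.

The pointwise maximum of $Q_1,\dots,Q_{10}$ thus has mass at most $1+10\Delta\sqrt{2b}\le1+\alpha$. Let $\Pi$ be its normalization. Then $\Pi\ge(1-\alpha)Q_j$. The choice $\nu^j=(\Pi-(1-\alpha)Q_j)/\alpha$ makes the click distributions equal.

**Case $\alpha\ge40r\Delta\sqrt{P_b}$.** Put $W=1/(4\sqrt{P_b})<1/2$, so that $r\Delta/W\le\alpha/10$. Bernstein's inequality for a polynomial $g$ of degree at most $r$ states that
$$|g'(t)|\le\frac{r}{\sqrt{W^2-t^2}}\max_{[-W,W]}|g|.$$
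On these polynomials, the functional $g\mapsto g(\Delta)-g(0)$ therefore has norm at most $2r\Delta/W\le\alpha/5$.

By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\tau$ on $[-W,W]$ of norm at most $\alpha/5$. Taking $g=1$ shows that the positive and negative parts of $\tau$ have equal mass. Hence there are probability measures $\nu^\pm$ on $[-W,W]$ with
$$\tfrac\alpha{10}(\nu^+-\nu^-)=(1-\alpha)\tau.$$

Under $\Pi$, the profile is $w^0$ with probability $1-\alpha$. Otherwise it is $x^i(t)$, with $i$ uniform on $\{1,\dots,10\}$ and $t\sim\nu^+$. Under $\nu^j$, the profile is $x^i(t)$ with $i$ uniform, where $t\sim\nu^-$ if $i=j$ and $t\sim\nu^+$ otherwise.

The difference between $(1-\alpha)\delta_{w^j}+\alpha\nu^j$ and $\Pi$ is the signed measure $\omega=(1-\alpha)(\delta_\Delta-\delta_0-\tau)$ along the line $x^j(\cdot)$. It has norm at most $2$ and annihilates all polynomials of degree at most $r$.

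Fix a list. Let $I$ be the set of positions holding block $j$, and let $Z_i$ be the click at position $i$. The likelihood ratio of the clicks under $x^j(t)$ to those under $w^0$ is
$$\prod_{i\in I}(1+t\chi_i)=\sum_dt^d\,\mathsf e_d(\chi),\qquad\chi_i=\frac{2Z_i-p_i}{1-p_i/2},$$
where $\mathsf e_d$ is the elementary symmetric polynomial of degree $d$.

Under $w^0$, the variables $\chi_i$ are independent and centered, with $\mathbb E\chi_i^2\le4p_i$. Since $|I|\le b$, we have $\mathbb E\,\mathsf e_d(\chi)^2\le(4P_b)^d$. The total variation distance between the two click distributions is therefore
$$\frac12\,\mathbb E\Big|\sum_{d>r}\mathsf e_d(\chi)\int t^d\,d\omega(t)\Big|\le\sum_{d>r}\big(2W\sqrt{P_b}\big)^d=2^{-r}.\qquad∎$$
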